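\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BL}{\mathcal{B}_\pi}
\newcommand{\M}{\mathscr{M}_\lambda}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{On a Short Proof of the Unlimited Sampling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon's sampling theorem recovers a bandlimited function from its values on a grid. The Unlimited Sampling Theorem of Bhandari, Krahmer and Raskar needs these values only modulo $2\lambda$. If a real, finite-energy function of bandwidth $\pi$ is sampled with period $T\le 1/(2\pi e)$ and a bound on its amplitude is known, then an algorithm based on finite differences returns it up to a multiple of $2\lambda$. We prove this in about a page, from the cardinal series alone. No derivative is taken, so Taylor's theorem, Stirling's formula, mean value theorems and Bernstein's inequality all drop out. What remains is one estimate for a first difference and one rounding rule, used twice. The sampling period, the difference order and the algorithm are the original ones, except that we correct misprints in the algorithm and a strict inequality that fails in a boundary case.
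\end{abstract}

\tableofcontents

\section{Introduction}

A bandlimited function is determined by its values on a sufficiently fine grid, and the cardinal series rebuilds it from them. This is Shannon's sampling theorem \cite{Higgins}. It presumes that every value can be recorded, however large, whereas an analog-to-digital converter (ADC) has a finite range $[-\lambda,\lambda]$. A self-reset ADC stays within this range by keeping only the remainder modulo $2\lambda$. Bhandari, Krahmer and Raskar \cite{BKR17} showed that the remainders suffice, at a sampling rate that does not depend on the amplitude. The purpose of this paper is to deduce their theorem directly from Shannon's.

\subsection{The Unlimited Sampling Theorem and Its Known Proofs}

For a real, finite-energy signal of bandwidth $\pi$ and a period $T\le 1/(2\pi e)$, the theorem makes two assertions. First, the modulo samples determine the signal up to a multiple of $2\lambda$. Second, given only an amplitude bound $\beta_g$, a specific algorithm computes it from differences of an explicit order $N=O(\log(\beta_g/\lambda))$.

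The proof in \cite{BKR17}, developed further in \cite{BKR21}, has three stages. The $N$th difference of the samples is bounded by means of a Taylor remainder, Stirling's formula and Bernstein's inequality. Two propositions then decompose the signal and interchange folding with differencing. Finally, a double sum with two unknown constants is expanded, and a chain of interval inclusions identifies one of them.

The simplest treatment of both assertions that we know is the preprint of Yan et al.\ \cite{Yan}. It obtains the factor $(\pi T)^N$ in the first stage from the mean value theorem for divided differences and Bernstein's inequality, and it keeps the rest of the scheme, with an adapted summation window. Liang and Wahls \cite{LW} use the smaller factor $(2\sin(\pi T/2))^N$, attributing it and the resulting range $T<1/3$ to the same authors.

The first assertion on its own holds for every $T<1$ \cite{BK19,RO}, and it extends to non-uniform grids \cite{RS}. It has very short proofs, based on the fact that only finitely many samples are folded. These do not give the second assertion. In particular, the predictive decoder of \cite{RO} requires bounds on the energy and the decay of the signal.

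\subsection{A Simplification via Rounding}

We shorten the proof of the whole theorem in two ways.
\begin{enumerate}
\item We estimate only a \emph{first} difference. The difference of a bandlimited function is again bandlimited, so the estimate iterates. It follows in a few lines from the cardinal series, which the reconstruction needs in any case. This replaces all the calculus of the first stage, including Bernstein's inequality.
\item We express the algorithm through rounding to $2\lambda\Z$. Its first step rounds a difference, and its loop rounds a mean. The second and third stages then reduce to one displayed line each.
\end{enumerate}

The algorithm, and the idea that boundedness fixes the constants of summation, are due to \cite{BKR17}. Unwrapping by first differences goes back to Itoh \cite{Itoh}. The inequality in Lemma~\ref{lem} is classical \cite[Ch.~11]{Boas}, and our proof of it is a finite-difference version of the Riesz--Boas method of interpolating at half-integers (cf.\ \cite{Boas,BSS}). Our contribution is the shorter route to the theorem. We claim no new sampling rate.

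\section{Modulo Samples and Rounding}

As in \cite{BKR17}, let $\BL$ be the space of real functions in $L_2(\R)$ whose Fourier transform vanishes outside $[-\pi,\pi]$. Such functions are continuous and bounded, and $\BL$ is invariant under translation. It contains $\sinc t=\sin(\pi t)/(\pi t)$.

The proof quotes only the two basic identities for the cardinal series \cite{Higgins}. For $f\in\BL$, $0<T\le1$ and $t\in\R$,
\begin{equation}\label{shannon}
\sum_{k\in\Z} f(kT)\sinc(t/T-k)=f(t)
\qquad\text{and}\qquad
\sum_{k\in\Z}\sinc(t/T-k)=1.
\end{equation}
The first is Shannon's theorem, and its series converges absolutely. The second, taken with symmetric partial sums, is the Fourier series of $\omega\mapsto e^{\jmath\omega t/T}$ on $(-\pi,\pi)$, evaluated at $\omega=0$.

Fix $\lambda>0$ and put $\Lambda=2\lambda\Z$. Rounding to $\Lambda$ and the folding map of \cite{BKR17} are
\[
\Q(x)=2\lambda\left\lfloor\frac{x}{2\lambda}+\frac12\right\rfloor,
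\qquad \M(x)=x-\Q(x).
\]
Both act on sequences entry by entry. The definition of $\Q$ gives the \emph{rounding rule}
\begin{equation}\label{rule}
\Q(c+r)=c\qquad\text{whenever } c\in\Lambda \text{ and } |r|<\lambda.
\end{equation}
For $g\in\BL$, the samples, the modulo samples and the residuals are
\begin{equation}\label{samples}
\gamma_k=g(kT),\qquad y_k=\M(\gamma_k),\qquad \eps_k=\Q(\gamma_k),\qquad k\in\Z.
\end{equation}
Thus $\gamma=y+\eps$, where $\nrm{y}\le\lambda$ and $\eps$ is $\Lambda$-valued.

We write $(\Delta a)_k=a_{k+1}-a_k$. This operator preserves $\Lambda$-valued sequences and satisfies $\nrm{\Delta a}\le2\nrm{a}$. The running sum $\Sm a$ is the unique sequence on $\Z$ with $(\Sm a)_1=0$ and $\Delta\Sm a=a$. Hence
\begin{equation}\label{sum}
\Sm\Delta a=a-a_1,\qquad (\Sm a)_{J+1}=a_1+\dots+a_J\quad (J\ge1).
\end{equation}

\section{A Difference Bound and the Sampling Theorem}

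Since $y$ is given, the task is to find $\eps$. We split it into two questions.
\begin{itemize}
\item[Q1:] \emph{Why does $y$ reveal a high-order difference of $\eps$?}
\item[Q2:] \emph{How can the order of a known difference of $\eps$ be lowered by one?}
\end{itemize}
The rule \eqref{rule} answers both.

\subsection{A Short Proof of the Sufficiency Condition}

The only analytic ingredient is the following lemma, which is proved from \eqref{shannon} in the appendix.

\begin{lemma}\label{lem}
If $f\in\BL$ and $0<T<1$, then $\nrm{f(\cdot+T)-f}\le\pi T\nrm{f}$.
\end{lemma}

Let $g\in\BL$ and $0<T\le1/(2\pi e)$. Let $\beta_g\in\Lambda$ be positive with $\nrm{g}\le\beta_g$. The parameters of \cite{BKR17} are the positive integers
\begin{equation}\label{NJ}
N=\left\lceil\frac{\log\lambda-\log\beta_g}{\log(T\pi e)}\right\rceil,
\qquad J=\frac{6\beta_g}{\lambda}.
\end{equation}
In other words, $N$ is the least integer with $(T\pi e)^N\beta_g\le\lambda$. For $0\le n<N$ we therefore have $\lambda<(T\pi e)^n\beta_g\le2^{-n}\beta_g$.

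The function $f(\cdot+T)-f$ is again in $\BL$, so $n$ applications of Lemma~\ref{lem} give $\nrm{\Delta^n\gamma}\le(\pi T)^n\beta_g$. With $\eps=\gamma-y$, we obtain
\begin{equation}\label{bounds}
\nrm{\Delta^N\gamma}\le e^{-N}\lambda<\lambda,
\qquad
\nrm{\Delta^n\eps}\le\beta_g+2^n\lambda<2\beta_g\quad(0\le n<N).
\end{equation}

\emph{Answer to Q1.} The sequence $\Delta^N\eps$ is $\Lambda$-valued. By \eqref{rule} and the first bound in \eqref{bounds},
\begin{equation}\label{first}
\Q(\Delta^Ny)=\Q(-\Delta^N\eps+\Delta^N\gamma)=-\Delta^N\eps.
\end{equation}

\emph{Answer to Q2.} Suppose that $s=\Delta^2a$ is known, where $a=\Delta^n\eps$ and $0\le n\le N-2$. By \eqref{sum}, $\Sm s=\Delta a-c$ for a constant $c\in\Lambda$. We average over $J$ entries and round:
\begin{equation}\label{second}
\Q\Bigl(-\frac1J\sum_{k=1}^J(\Sm s)_k\Bigr)=\Q\Bigl(c-\frac{a_{J+1}-a_1}{J}\Bigr)=c.
\end{equation}
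Here \eqref{rule} applies because the second bound in \eqref{bounds} gives $|a_{J+1}-a_1|/J<4\beta_g/J<\lambda$. Thus $c$ is known, and so is $\Delta a=\Sm s+c$.

These two roundings make up Algorithm~\ref{alg}. It is the algorithm of \cite{BKR17}, with the misprints listed in Section~\ref{sec:print} corrected.

\begin{algorithm}[!ht]
\caption{The recovery algorithm of \cite{BKR17}}\label{alg}
\KwData{The modulo samples $y$, and $N$, $J$ from \eqref{NJ}.}
\KwResult{The function $\widetilde g$.}
1) Set $s\leftarrow\M(\Delta^Ny)-\Delta^Ny$.

2) Repeat $N-1$ times:
$\displaystyle\quad\kappa\leftarrow\left\lfloor\frac{(\Sm^2s)_1-(\Sm^2s)_{J+1}}{2\lambda J}+\frac12\right\rfloor,\qquad s\leftarrow\Sm s+2\lambda\kappa.$

3) Set $\widetilde\gamma\leftarrow y+\Sm s$.

4) Return $\widetilde g(t)=\sum_{k\in\Z}\widetilde\gamma_k\sinc(t/T-k)$.
\end{algorithm}

\begin{theorem}[Unlimited Sampling Theorem \cite{BKR17}]\label{thm}
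Let $\lambda>0$, $g\in\BL$ and $0<T\le 1/(2\pi e)$. Then the modulo samples $y$ in \eqref{samples} determine $g$ within $\BL$.

Moreover, let $\beta_g\ge\nrm{g}$ be a positive multiple of $2\lambda$, and choose $N$ and $J$ by \eqref{NJ}. Then Algorithm~\ref{alg} returns $g$ up to an additive constant in $2\lambda\Z$. We also have $(T\pi e)^N\nrm{g}<\lambda$, unless $\nrm{g}=\beta_g$ and the quotient defining $N$ is an integer, in which case equality holds.
\end{theorem}

\begin{proof}
Step 1 sets $s=-\Q(\Delta^Ny)$, which is $\Delta^N\eps$ by \eqref{first}. In Step 2, \eqref{sum} shows that $2\lambda\kappa$ is the left side of \eqref{second}. Each pass therefore lowers the order by one, and the loop ends with $s=\Delta\eps$. Hence $\widetilde\gamma=y+\eps-\eps_1=\gamma-\eps_1$, and \eqref{shannon} gives $\widetilde g=g-\eps_1$, where $\eps_1\in\Lambda$.

If two functions in $\BL$ have the same modulo samples, run the algorithm with a bound that is valid for both. This shows that they differ by a constant, which is zero because it lies in $L_2(\R)$.

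Finally, $(T\pi e)^N\nrm{g}\le(T\pi e)^N\beta_g\le\lambda$, with equality throughout exactly in the stated case.
\end{proof}

The intermediate identities in this proof cannot be avoided, because the theorem names the algorithm. Each iterate $s$ is the difference of the next one, so $\widetilde\gamma-\gamma$ is constant \emph{only if} the iterates are $\Delta^N\eps,\dots,\Delta\eps$. Every proof thus establishes the outcomes of \eqref{first} and \eqref{second}.

A reader who is content with some decoder of order $N$ may stop at \eqref{first}. By the Riemann--Lebesgue lemma, $\gamma_k\to0$ as $|k|\to\infty$, so $\eps$ is finitely supported. The operator $(\Sigma a)_k=\sum_{i<k}a_i$ satisfies $\Sigma\Delta a=a$ for finitely supported $a$. Therefore
\[
\gamma=y-\Sigma^N\Q(\Delta^Ny).
\]
Starting from the unfolded tail is a known device \cite{RO,BBK}. Step 2 has the advantage that it finds the constants from a block of samples whose length does not depend on the decay of $g$.

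\subsection{Comparison with the Printed Statement}\label{sec:print}

Theorem~\ref{thm} has the hypotheses of \cite{BKR17} and the same $N$ and $J$. We have departed from the arXiv text of that paper in the following respects.
\begin{enumerate}
\item \emph{The boundary case.} The inequality $(T\pi e)^N\nrm{g}<\lambda$ is printed without an exception. For $T=1/(2\pi e)$, $g=2\lambda\sinc$ and $\beta_g=2\lambda$, one has $N=1$ and equality. Recovery is unaffected, since the first bound in \eqref{bounds} is always strict.

\item \emph{Three misprints.} The printed algorithm divides by $8\beta_g$ instead of $2\lambda J=12\beta_g$, subtracts $2\lambda\kappa$ instead of adding it, and omits $y$ in our Step 3. The forms used here agree with \cite[Algorithm~1]{Yan}. To see that they are needed, write $c=2\lambda m$ in \eqref{second}. The numerator in Step 2 differs from $12\beta_g m$ by less than $4\beta_g$, and the pass must add $2\lambda m$. So the printed sign fails whenever $m\ne0$, and the printed divisor fails whenever $|m|\ge2$. Without $y$, the output would be zero for every $g$ with $\nrm{g}<\lambda$.

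\item \emph{Indexing.} The running sum in \cite{BKR17} is written for one-sided sequences. We extend it to $\Z$, since the theorem uses all the samples, and shift it by one place so that $\Delta\Sm a=a$. The formula for $\kappa$ is evaluated on the current iterate.
\end{enumerate}

\section{Conclusions}

For real, finite-energy signals of bandwidth $\pi$, exact modulo samples and $T\le1/(2\pi e)$, the Unlimited Sampling Theorem is a short consequence of Shannon's theorem. The cardinal series shows that each difference shrinks the amplitude. One rounding then reveals the $N$th difference of the residual, and rounding a mean recovers each lower difference in turn. We have not treated noise, for which we refer to \cite{BKR21,Yan,RS}.

\appendix[Proof of Lemma~\ref{lem}]

Put $h=T/2<1/2$. Let $u$ range over $\Z+\frac12$, so that $\cos\pi u=0$, $\sin\pi u=\pm1$ and $|u|>h$. Set
\[
p_u=\sinc(u-h)=\frac{\sin\pi u\,\cos\pi h}{\pi(u-h)},
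\qquad
q_u=\sinc(u+h)=\frac{\sin\pi u\,\cos\pi h}{\pi(u+h)}.
\]
The modulus of their difference is a fixed multiple of their product:
\[
|p_u-q_u|=\frac{T\cos\pi h}{\pi(u^2-h^2)}=\frac{\pi T}{\cos\pi h}\,p_uq_u.
\]
Fix $t\in\R$. Shannon's formula \eqref{shannon} with period $1$, applied to the translate $f(t+\frac12+\cdot\,)$, gives
\[
f(t+h)=\sum_u p_u\,f(t+u),\qquad f(t-h)=\sum_u q_u\,f(t+u).
\]
For $f=\sinc$ and $t=h$, the first of these reads $\sinc T=\sum_up_uq_u$. Hence, for every $f\in\BL$ and $t\in\R$,
\[
|f(t+h)-f(t-h)|\le\nrm{f}\sum_u|p_u-q_u|
=\frac{\pi T\sinc T}{\cos\pi h}\,\nrm{f}
=2\sin(\pi h)\nrm{f}\le\pi T\nrm{f}.
\]
Replacing $t$ by $t+h$ proves the lemma.\hfill$\blacksquare$

\end{document}
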